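# Asymptotic Active Learning at Doubly Exponential Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely data may crowd a nonlinear decision boundary before active learning loses its exponential rate. In the PAC-asymptotic model, under any distribution of full support, $q$ labels reduce the error to the order of $2^{-cq}$ plus the mass within distance $2^{-2^{cq}}$ of the boundary. This holds for regular targets in every real-analytic model and for all polyhedral targets. Consequently these targets, and all ReLU networks, are learnable with $O(\log 1/\epsilon)$ labels under *every* positive density of finite entropy. The doubly exponential resolution is optimal, and without a condition on the density the exponential rate can fail even with membership queries.

## 1 Introduction

An active learner sees many unlabeled examples and chooses which of them to have labeled. The central hope of the subject is that $O(\log 1/\epsilon)$ well-chosen labels can do the work of $1/\epsilon$ random ones. Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman [2] showed that this happens far more often when the learner must find a good classifier but need not verify it. They obtained exponential rates for linear separators and polytopes under piecewise nearly uniform distributions, and gave distributions for which such rates are impossible. It was later shown that $o(1/\epsilon)$ labels always suffice for VC classes [3, 12], and that in general nothing stronger holds [13]. Exponential rates were extended to linear separators under log-concave and $s$-concave densities [4, 5], and to smooth boundaries under regularity assumptions on the density [10, 22].

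For a geometric class, a distribution can cause trouble in two ways. It can have *holes*, so that informative examples never appear, and it can *concentrate* near the decision boundary. Dasgupta [6] observed that a small amount of additional mass repairs a hard instance for linear separators in the plane. Indeed, when arbitrary vectors may be queried, homogeneous linear separators are learnable at an exponential rate under every distribution [20, 16]. For them, concentration is harmless.

Much less is known for nonlinear boundaries. Wang and Dughmi [21] recently asked which classes admit exponential rates with synthesized queries. The standard method, used for polytopes in [18], locates the boundary by bisection, and so resolves distances of order $2^{-q}$ with $q$ labels. Under a density of finite entropy this guarantees only an error of about $1/q$, the passive rate.

In this work we find the actual cost of concentration. Specifically:

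1. With $q$ labels, a learner can perform as though it had located the boundary to within $2^{-2^{cq}}$, up to an additional error $2^{-cq}$ (Theorem 4.1). The learner does not know the distribution, and the constants do not depend on it. In finite terms, given a rough estimate of the target, any $n$ points with margin $\gamma$ can be labeled with $O(\log n+\log\log 1/\gamma)$ membership queries.

2. Every positive density of finite entropy therefore permits an exponential rate (Corollary 4.5). This covers all ReLU networks, decision trees with linear splits and unions of polytopes. It also covers polynomial threshold functions and networks with analytic activations, whenever their boundary is regular.

3. The double exponential is optimal for every affine-invariant analytic model that contains a curved boundary, and for intersections of two halfspaces in $\mathbb R^3$. For these classes there are densities bounded below by $1/2$ under which even membership queries give no rate beyond $o(1/q)$. At singular boundaries the resolution can drop to a single exponential (Theorem 4.6).

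The learner never estimates the parameters accurately. It measures the target's score at a few examples to constant *relative* precision, and infers the other labels. The main step is a finiteness theorem for analytic functions (Theorem 3.1), which shows that a bounded number of such measurements controls a constant fraction of the data, however many different scales the data occupy.

The loop of sampling and inferring comes from Kane, Lovett, Moran and Zhang [17]. They use it with comparison queries for linear separators, and their margin bound grows with $\log(1/\gamma)\log n$. We also use halving with membership queries, as in Hegedüs [14].

Our bounds concern labels only. The constants are not explicit, and we do not bound running time. Without membership queries, the number of unlabeled examples is finite but can be very large.

## 2 The PAC-Asymptotic Model

Let $X=[0,1]^d$, let $D$ be a distribution on $X$, and let $h^*:X\to\{-1,1\}$ be the target. Write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]$. Between label requests the learner may draw finitely many unlabeled examples, and after request $q$ it outputs a classifier $h_q$. As in [2], constants may depend on the target, and the learner need not know when $h_q$ is good.

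A learner with *membership queries* may request the label of any point of $X$. We say that $D$ has *full support* if every nonempty open subset of $X$ has positive probability. Logarithms are to base 2, and we make the usual measurability assumptions.

Let $\partial h^*$ be the set of points of $X$ at which $h^*$ is not locally constant, and let

$$m_D(\gamma)=\Pr_{x\sim D}[\mathrm{dist}(x,\partial h^*)\le\gamma].$$

**Definition 1** *An analytic model is a function $f(\theta,x)$ that is real-analytic on a neighborhood of $\Theta_0\times X$, where $\Theta_0\subseteq\mathbb R^p$ is open. The classifier $h_\theta$ is positive where $f(\theta,x)\ge0$. It is regular if at every zero $x\in X$ of $f(\theta,\cdot)$ there is a coordinate $i$ with $0<x_i<1$ and $\partial f/\partial x_i\neq0$.*

Thus the boundary of a regular target is nonsingular and crosses the faces of the cube transversally. Polynomials, radial basis networks with Gaussian kernels, and networks with sigmoid, tanh, softplus or GELU activations are analytic models. By Sard's theorem on each face of the cube, for any fixed weights almost every output bias gives a regular classifier. The parameters need not be identifiable.

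**Definition 2** *A classifier is polyhedral if its positive region is a finite union of closed, full-dimensional convex polytopes in $X$.*

No general position is assumed. Every ReLU network classifier and every decision tree with linear splits agrees with a polyhedral classifier outside a set of volume zero.

### 2.1 Finite Advice

A basic feature of this model is that countably many procedures can be combined [2, 3]. We use the following form.

**Lemma 2.1** *Let $A_1,A_2,\dots$ be procedures such that $A_a(q)$ uses at most $q$ labels. There is a learner such that for each $a$ and all $q\ge C_a$,*

$$\mathbb E\,\mathrm{err}(h_q)\le C_a\left(\mathbb E\,\mathrm{err}(A_a(q'))+e^{-q'/18}\right),$$

*where $C_a$ depends only on $a$, and $q'\ge q/C_a$ depends only on $q$ and $a$.*

**Proof:** Given a budget $Q$, put $q_a=\lfloor Q/(4a^2)\rfloor$ and run $A_a(q_a)$ whenever $q_a\ge1$. Go through the outputs in decreasing order of $a$, keeping a champion. To compare the champion with output $a$, draw $q_a4^{q_a}$ examples, query the first $q_a$ on which the two disagree, and keep the classifier that is right more often. If there are too few such examples, keep either. In total this uses at most $Q$ labels.

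Suppose one of the two has error greater than $2^{-q_a}$ plus twice the error of the other. Their disagreement region then has mass above $2^{-q_a}$, and the better one is right on more than $2/3$ of it. By Hoeffding's inequality, the worse one is kept with probability $O(e^{-q_a/18})$.

From the time output $a$ enters there are at most $a$ comparisons, each with a budget of at least $q_a$. This gives the bound with $q'=q_a$. Finally, run the budgets $Q=1,2,4,\dots$ in turn and output the latest champion. ▮

We may therefore give the learner *advice*: a finite list of rational numbers and finite tables that depends on $h^*$ but not on $q$ or $D$.

## 3 A Finiteness Theorem for Analytic Functions

**Theorem 3.1** *Let $F(\theta,x)$ be real-analytic on a neighborhood of a compact set $A\times X$. There are constants $k\ge2$ and $M\ge1$ such that no $k$ pairs $(\theta_i,x_i)\in A\times X$ satisfy*

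$$|F(\theta_i,x_i)|>M\,|F(\theta_j,x_i)|\qquad\text{for all } i\ne j.$$

If $F$ is linear in $\theta$, this holds because a diagonally dominant matrix has full rank. That case is closely related to barycentric spanners [1]. The general case does not follow by polynomial approximation, since the diagonal entries may be arbitrarily small.

We will instead perform Gaussian elimination with power series as multipliers. The normalization in Step 2 below follows an idea of Denef and van den Dries [8]. We use Krull's intersection theorem, the fact that convergent power series form a Noetherian local ring, and the following result.

**Division theorem** (Grauert and Hironaka; see [11] and [7, Chapter 7]). *Give the variables positive weights, and order monomials by weight, breaking ties lexicographically. Call the least monomial of a nonzero series its initial monomial. For convergent series $F$ and $G_1,\dots,G_r\neq0$, there are convergent series $Q_l$ and $R$ with $F=\sum_lQ_lG_l+R$, such that no monomial of $R$ is divisible by the initial monomial of any $G_l$.*

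**Proof of Theorem 3.1:** A *system of rank $r$* consists of convergent series $F,G_1,\dots,G_r$ in $\theta$ and finitely many auxiliary variables $s$, with $G_l(0,\theta)\not\equiv0$, that has the following property. For all large $\nu$ there are $\nu$ pairs $(s_i,\theta_i)$ within $1/\nu$ of the origin such that $m_i:=|F(s_i,\theta_i)|>0$ and

$$|F(s_i,\theta_j)|\le m_i/\nu\quad(j\ne i),\qquad |G_l(s_i,\theta_j)|\le m_i/\nu\quad(\text{all } l,i,j).\tag{1}$$

Since $\nu$ is arbitrary, losing a constant factor in (1), or a constant fraction of the pairs, is harmless. In particular, suppose each pair is tagged with a point of a fixed compact set. By the pigeonhole principle and compactness, we may pass to subfamilies whose tags all lie within $1/\nu$ of one fixed point.

Assume the theorem is false. Taking the pairs themselves as tags, moving their limit to the origin and putting $s=x$ gives a system of rank 0.

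For any system, let $\theta^{\alpha_l}$ be the initial monomial of $G_l(0,\theta)$ with all weights equal to 1, and let $E=\bigcup_{l\le r}(\alpha_l+\mathbb N^p)$. We show that the system extends to one of rank $r+1$ with the same $\alpha_1,\dots,\alpha_r$ and with $\alpha_{r+1}\notin E$. Repeating this gives an infinite strictly increasing chain of monomial ideals, a contradiction.

*Step 1: divide.* Give the variables $s$ weights larger than every $|\alpha_l|$. The initial monomial of $G_l(s,\theta)$ is then $\theta^{\alpha_l}$. The division theorem gives

$$F=\sum_lQ_lG_l+R,\qquad R(s,\theta)=\sum_{\alpha}c_\alpha(s)\theta^\alpha,\qquad c_\alpha=0\ \text{ for }\alpha\in E.$$

The $Q_l$ are bounded near the origin. By (1), $|F-R|=O(m_i/\nu)$ at every $(s_i,\theta_j)$. So for large $\nu$,

$$|R(s_i,\theta_i)|\ge m_i/2,\qquad |R(s_i,\theta_j)|=O(m_i/\nu)\quad(j\neq i).\tag{2}$$

*Step 2: normalize.* Let $I$ be the ideal generated by the $c_\alpha$. It is nonzero by (2). Choose a finite set $B$ of exponents, minimal under inclusion, such that the $c_\beta$ with $\beta\in B$ generate $I$.

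For every $N$, the series $R$ lies in $I\,\mathbb R\{s,\theta\}+(\theta)^N$. By Krull's theorem it lies in $I\,\mathbb R\{s,\theta\}$, so

$$R=\sum_{\beta\in B}c_\beta(s)V_\beta(s,\theta)$$

with convergent $V_\beta$. By minimality of $B$, any relation $\sum_\beta c_\beta v_\beta=0$ has $v_\beta(0)=0$ for all $\beta$. Comparing coefficients of $\theta^\alpha$ therefore gives two facts:

- $V_\beta(0,\theta)$ has no exponent in $E$.
- For $\beta'\in B$, the coefficient of $\theta^{\beta'}$ in $V_\beta(0,\theta)$ is 1 if $\beta'=\beta$ and 0 otherwise.

Hence for every $\lambda\ne0$, the series $\sum_\beta\lambda_\beta V_\beta(0,\theta)$ is nonzero and its initial exponent is outside $E$.

Put $\mu_i=\max_{\beta\in B}|c_\beta(s_i)|$. These numbers are positive by (2), and they are bounded above. The vectors $\lambda^{(i)}=(c_\beta(s_i)/\mu_i)_\beta$ have maximum norm 1. Using them as tags, we may assume that they approach a fixed $\lambda\ne0$. Define

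$$F'(s,u,\theta)=\sum_{\beta\in B}(\lambda_\beta+u_\beta)V_\beta(s,\theta),\qquad s_i'=(s_i,\lambda^{(i)}-\lambda).$$

Then $F'(s_i',\cdot)=R(s_i,\cdot)/\mu_i$, and $m_i':=|F'(s_i',\theta_i)|$ is at least a constant times $m_i$. So (1) holds, up to a constant factor, for $F',G_1,\dots,G_r$ and the numbers $m_i'$.

*Step 3: pivot.* Let $i_0$ minimize $m_i'$, and delete that pair. Add a second copy $s''$ of the variables $(s,u)$, and give it the value $s'_{i_0}$ in every remaining pair. Put $G_{r+1}=F'(s'',\theta)$. For all remaining $i,j$,

$$|F'(s'_{i_0},\theta_j)|=O(m'_{i_0}/\nu)=O(m_i'/\nu).$$

Thus $F',G_1,\dots,G_{r+1}$ is a system of rank $r+1$. By Step 2, $\alpha_{r+1}\notin E$. ▮

## 4 Exponential Rates

We can now state the main result.

**Theorem 4.1** *Fix an analytic model. There is an active learner with the following property. For every target $h^*$ that is regular in this model or polyhedral, there are $c,C>0$ such that for every $D$ of full support and every $q$,*

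$$\mathbb E\,\mathrm{err}(h_q)\le C\left(m_D\big(2^{-2^{cq}}\big)+2^{-cq}\right).$$

*With membership queries, the same bound holds for every $D$.*

A constant target can be named by the advice, so assume that $h^*$ is not constant. We will describe it by a parameter $\theta^*$ in a compact rational box $A$, together with finitely many *gauges*. A gauge is a pair $(F,Z)$, where $F(\theta,x)$ is analytic near $A\times X$ and $Z\subseteq\partial h^*$ is closed and nonempty. The advice specifies $A$ and the functions $F$. The sets $Z$ appear only in the analysis. We need two properties.

**Inference.** There are a constant $c_0>0$ and a rule, specified by advice, which takes a point $x$ and a set $\Theta\subseteq A$ containing $\theta^*$, and either outputs $h^*(x)$ or abstains. It does not abstain if $x\notin\partial h^*$ and

$$|F(\theta,x)-F(\theta^*,x)|\le c_0\,\mathrm{dist}(x,Z)\quad\text{for all }\theta\in\Theta\text{ and all gauges }(F,Z).\tag{3}$$

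**Measurement.** There is a constant $C_0\ge1$ such that the following holds for every sufficiently small rational $\eta>0$, with advice depending on $\eta$. For each gauge, each $x\in X$ and each scale $\lambda\in(0,1]$, there is a test that reads the labels of $O(\eta^{-d})$ points, chosen in advance, and satisfies:

- **(M1)** The test passes if $\lambda=1$ or $\lambda\ge C_0\,\mathrm{dist}(x,Z)$.
- **(M2)** Whenever it passes, it returns $F(\theta^*,x)$ with error at most $C_0\eta\lambda$.

Each test reads a *net* of a convex window $W\subseteq X$ that has nonempty interior and diameter $O(\lambda)$. To form the net, take a grid of cubes of diameter $\eta\lambda$, and choose any point of $W$ in each cube whose interior meets the interior of $W$. Every point of $W$ is then within $\eta\lambda$ of the net. A net can be synthesized, or collected from unlabeled examples when $D$ has full support. This is our only use of full support.

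### 4.1 Regular Analytic Targets

**Lemma 4.2** *A nonconstant regular target has both properties, with the single gauge $(f,\partial h^*)$.*

**Proof:** Write $f_*=f(\theta^*,\cdot)$, and take $A\subset\Theta_0$ with $\theta^*$ in its interior. By regularity and compactness there is $\kappa\in(0,1]$ with this property: whenever $|f_*(x)|\le\kappa$, some signed coordinate vector $e$ satisfies

$$x+te\in X\quad\text{and}\quad\partial_ef_*(x+te)\ge\kappa\qquad\text{for all }|t|\le\kappa.\tag{4}$$

Hence $Z=\partial h^*$ is the zero set of $f_*$. If $|f_*(x)|\le\kappa^2$, then (4) gives a zero within $|f_*(x)|/\kappa$ of $x$. Since $X$ has diameter $\sqrt d$, in all cases $\mathrm{dist}(x,Z)\le\sqrt d\,|f_*(x)|/\kappa^2$.

The inference rule outputs the sign of $f(\theta,x)$ if that sign is nonzero and the same for all $\theta\in\Theta$. We may take $c_0=\kappa^2/(2\sqrt d)$.

The test reads a net of $W=\{y\in X:\|y-x\|_\infty\le\lambda\}$, and passes if both labels occur. Let $L$ bound the first and second derivatives of $f$ on $A\times X$.

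For (M1), suppose $\lambda=1$ or $\lambda\ge2\,\mathrm{dist}(x,Z)$, and let $z\in Z$ be nearest to $x$. By (4), the points $z\pm(\kappa\lambda/2)e$ lie in $W$. At these points $f_*$ has opposite signs and magnitude at least $\kappa^2\lambda/2$. If $\eta<\kappa^2/(2L)$, their nearest net points have opposite labels.

For (M2), suppose the test passes. The window is connected and is covered by closed balls of radius $\eta\lambda$ about the net. So the learner can find a net point $y$ within $2\eta\lambda$ of a net point with the other label, and then $|f_*(y)|\le2L\eta\lambda$.

The advice contains $\tilde\theta\in A$ within $\eta$ of $\theta^*$, and the test returns $f(\tilde\theta,x)-f(\tilde\theta,y)$. The function $f_*-f(\tilde\theta,\cdot)$ is $L\eta$-Lipschitz, so the error is at most $(2+\sqrt d)L\eta\lambda$. ▮

### 4.2 Polyhedral Targets

Here a new difficulty arises. The hyperplane of a facet may pass very near $x$ while the facet itself is far away, and then the labels near $x$ reveal nothing about it. We measure each hyperplane only at the scale on which its facet is visible, and show that this is enough.

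**Lemma 4.3** *A nonconstant polyhedral target has both properties.*

**Proof:** Let $H_j=\{\ell_j=0\}$ be the distinct hyperplanes of the facets of the polytopes, where the $\ell_j$ are affine with unit gradients. Let $\theta^*$ list their coefficients. The hyperplanes cut the interior of $X$ into open *cells*. Each cell has a single label, and the positive region is the closure of the union of the positive cells.

A *wall* is a common facet of two cells with opposite labels. For each wall $Z\subseteq H_j$ we use the gauge $(\pm\ell_j,Z)$, viewed as a function of the coefficients and of $x$, and signed to be positive on the positive cell. By considering a generic segment, we have:

$(*)$ An open convex subset of the interior of $X$ that meets cells of both labels meets the relative interior of a wall.

*Inference.* Call the sign of $\ell_j(x)$ *known* if it is nonzero and the same for all $\theta\in\Theta$. The advice lists the sign pattern and label of every cell. The rule outputs a label if all cells with the known signs have that label. These cells include every cell whose closure contains $x$, so the output is correct.

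Now let $x\notin\partial h^*$ satisfy (3). Let $T$ be the set of $j$ such that $|\ell_j(x)|\le c_0\,\mathrm{dist}(x,Z)$ for every wall $Z\subseteq H_j$. For $j\notin T$ the sign is known. Put

$$\Gamma=\{y\in\mathrm{int}\,X:\ \ell_j(y)\ell_j(x)>0\text{ for all }j\notin T\}.$$

By $(*)$, it suffices to show that no wall has its relative interior in $\Gamma$.

Suppose otherwise, and let $B$ be the union of the walls that do. Let $z\in B$ be nearest to $x$, at distance $\delta>0$. Let $J$ index the hyperplanes of the walls of $B$ that contain $z$. These hyperplanes meet $\Gamma$, so $J\subseteq T$, and $|\ell_j(x)|\le c_0\delta$ for $j\in J$.

Consider the polytope $P=\overline\Gamma\cap\bigcap_{j\in J}H_j$, which contains $z$. Hoffman's bound [15] says that the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the largest violation. Only finitely many systems can arise here, and $x\in\overline\Gamma$. So if $c_0$ is small enough, there is $x'\in P$ with $\|x-x'\|<\delta$.

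Take an open ball $U$ about $z$ that meets only those walls of $B$ which contain $z$. The hyperplanes indexed by $J$ cut $U\cap\Gamma$ into open convex pieces. By $(*)$, the cells meeting any one piece share a label. Both labels occur, since $z\in B$.

Every point of $P\cap U$ lies in the closure of every piece. Applying $(*)$ to small balls about such a point, intersected with $\Gamma$, gives $P\cap U\subseteq B$. But points of the segment $(z,x']$ near $z$ lie in $P\cap U$ and are closer to $x$ than $z$ is. This is a contradiction.

*Measurement.* Fix a wall $Z\subseteq H$, with signed affine function $\ell$, and a point $z_0$ in its relative interior. Choose a rational $\kappa>0$ so that $B(z_0,2\kappa)$ lies in the interior of $X$ and meets no other hyperplane, and so that distinct parallel hyperplanes are more than $10\kappa$ apart. The advice contains a point $\tilde z$ within $\eta$ of $z_0$. It also contains an affine function $\tilde\ell$ whose gradient, and whose values on $X$, are within $\eta$ of those of $\ell$.

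If $|\tilde\ell(x)|>2\kappa$, let the test pass only at $\lambda=1$ and return $\tilde\ell(x)$. In this case $\mathrm{dist}(x,Z)>\kappa$, so (M1) and (M2) hold once $C_0\ge1/\kappa$.

Otherwise, use the window $W=(1-\lambda)x+\lambda B(\tilde z,\kappa)$. This is a ball of radius $\lambda\kappa$ on which $|\ell|\le3\kappa$. The test passes, and returns $\ell'(x)$, if there is an affine function $\ell'$ such that

- $\|\nabla\ell'-\nabla\tilde\ell\|\le\eta$;
- $\ell'$ vanishes at some point $y_0$ within $\lambda\kappa/2$ of the center of $W$;
- every net point with $\ell'\ne0$ has the label $\mathrm{sign}(\ell')$.

For (M1), suppose $\lambda=1$ or $\mathrm{dist}(x,Z)\le\lambda\kappa/4$, and let $z\in Z$ be nearest to $x$. For $\eta\le\kappa/4$, the point $(1-\lambda)z+\lambda z_0\in Z$ is within $\lambda\kappa/2$ of the center of $W$. Hence $W\subseteq(1-\lambda)z+\lambda B(z_0,2\kappa)$. By convexity, this last ball meets no hyperplane except $H$, and lies in the union of $Z$ and its two cells. So $\ell'=\ell$ qualifies.

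For (M2), suppose $\ell'$ qualifies. Let $\Delta$ be the disc of radius $\lambda\kappa/4$ about $y_0$ in $\{\ell'=0\}$. For $y\in\Delta$, move a distance $2\eta\lambda$ from $y$ in each normal direction and take the nearest net points. They have opposite labels, so some $H_j$ passes within $3\eta\lambda$ of $y$.

A hyperplane $H_j$ not parallel to $H$ can do this for only an $O(\eta)$ fraction of $\Delta$. So for small $\eta$, some $y\in\Delta$ is within $3\eta\lambda$ of a hyperplane parallel to $H$. Since $|\ell(y)|\le3\kappa$, that hyperplane is $H$ itself. Finally, $\|x-y\|\le\lambda\sqrt d$ and $\|\nabla\ell-\nabla\ell'\|\le2\eta$, so

$$|\ell(x)-\ell'(x)|\le(3+2\sqrt d)\,\eta\lambda.\qquad ▮$$

### 4.3 A Generic Labeling Procedure

In both cases the advice can also name a class $\mathcal H\ni h^*$ of finite VC dimension. For a polyhedral target, bound the numbers of polytopes and facets. For an analytic target, take $\{h_\theta:\theta\in A\}$. This family is definable in the o-minimal structure of restricted analytic functions [8], so its VC dimension is finite [19].

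**Theorem 4.4** *For each regular or polyhedral target there are advice and a constant $K_0$ with the following property. Given any $n$ points of $X$, any $\gamma\le1/4$ and any integer $T\ge1$, a procedure with access to nets makes at most*

$$K_0\,(T+\log n+\log\log(1/\gamma))$$

*label requests and assigns labels to some of the points, never wrongly. The expected number of points left unlabeled is at most $2^{-T}n+2n_\gamma$, where $n_\gamma$ counts the points within $\gamma$ of $\partial h^*$.*

**Proof:** Suppose there are $r$ gauges. Apply Theorem 3.1 to each function $F(\theta,x)-F(\theta^*,x)$, and let $k$ and $M$ be the largest constants obtained. These do not depend on $\eta$. Fix $\eta$ small enough that the measurement property holds and $4C_0^2M\eta\le c_0$. Let $N=\lceil\log(1/\gamma)\rceil$. Prepare the nets for all $n$ points, all gauges and all scales $1,\frac12,\dots,2^{-N}$.

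*Measuring a point.* To measure a gauge at $x$ is to find a scale $\lambda$ at which the test passes, such that either $\lambda=2^{-N}$ or the test at $\lambda/2$ fails. By (M1), $\lambda\le2C_0\max\{\mathrm{dist}(x,Z),\gamma\}$. We then record the constraint that $F(\theta,x)$ is within $C_0\eta\lambda$ of the returned value. By (M2), $\theta^*$ satisfies this constraint, and every $\theta$ that satisfies it has

$$|F(\theta,x)-F(\theta^*,x)|\le b_Z(x):=4C_0^2\eta\max\{\mathrm{dist}(x,Z),\gamma\}.\tag{5}$$

*The cost of measurements.* Maintain the set $V$ of labelings of all the net points by members of $\mathcal H$ that agree with the answers so far. There are $O(nN)$ net points. By Sauer's lemma, initially $\log|V|=O(\log n+\log N)$.

Predict the outcome of each test by majority vote in $V$, except that the test at scale 1 is always predicted to pass. Some scale then meets the definition of a measurement according to the predictions. Run the one or two tests involved. If they behave as predicted, the measurement is complete. If not, at least half of $V$ is eliminated, and we try again.

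The total number of attempts is thus at most the number of measurements plus the initial value of $\log|V|$. Each attempt costs $O(\eta^{-d})=O(1)$ labels.

*Inferring the other labels.* Proceed in $T$ rounds, and let $U$ denote the points that are still unlabeled. In each round, draw $m=2rk$ points $x_1,\dots,x_m$ independently and uniformly from $U$, and measure every gauge at each. Then apply the inference rule to all of $U$, where $\Theta$ is the set of parameters in $A$ that satisfy the recorded constraints. There are $O(T)$ measurements, which gives the bound on label requests. All assigned labels are correct, because $\theta^*\in\Theta$.

To analyze a round, draw one more independent point $x_0$ from $U$. Call $i\in\{0,\dots,m\}$ *exposed* for a gauge if some $\theta_i\in A$ satisfies (5) at every $x_j$ with $j\ne i$, while

$$|F(\theta_i,x_i)-F(\theta^*,x_i)|>M\,b_Z(x_i).$$

If $i\ne j$ are both exposed, then

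$$|F(\theta_i,x_i)-F(\theta^*,x_i)|>M\,|F(\theta_j,x_i)-F(\theta^*,x_i)|.$$

By Theorem 3.1, fewer than $k$ indices are exposed for each gauge. By symmetry, index 0 is exposed for some gauge with probability at most $rk/(m+1)\le1/2$.

If index 0 is not exposed and $\mathrm{dist}(x_0,\partial h^*)>\gamma$, then (3) holds at $x_0$, so $x_0$ gets labeled. The expected size of $U$ after the round is therefore at most $|U|/2+n_\gamma$. Iterating $T$ times proves the theorem. ▮

**Proof of Theorem 4.1:** Include $K_0$ in the advice. Given a budget $q\ge3K_0$, put $T=\lfloor q/(3K_0)\rfloor$. Draw $n=2^T$ examples and apply Theorem 4.4 with $\gamma=2^{-2^T}$. This takes at most $q$ labels. Output any member of $\mathcal H$ that agrees with the assigned labels.

Its expected empirical error is at most $2^{-T}+2m_D(\gamma)$. By uniform convergence for VC classes, its expected true error exceeds this by at most $O(2^{-T/2})$.

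A run with incorrect advice is stopped, with an arbitrary output, if it exceeds its allowance of labels or attempts, or reaches an inconsistency. Lemma 2.1, applied to an enumeration of all possible advice, now gives the theorem for large $q$. Increasing $C$ covers the remaining $q$. ▮

### 4.4 Densities of Finite Entropy

**Corollary 4.5** *Let $D$ have a density $p$ that is positive almost everywhere and satisfies $\int p\log^a(2+p)<\infty$ for some $a>0$. Then for every regular target, every polyhedral target and every ReLU network, $\mathbb E\,\mathrm{err}(h_q)$ decays exponentially in $q$. In particular, $O(\log\frac1{\epsilon\delta})$ labels give error at most $\epsilon$ with probability at least $1-\delta$.*

The case $a=1$ is exactly finiteness of the differential entropy.

**Proof:** Since $D$ has a density, a ReLU network may be replaced by a polyhedral target. The $\gamma$-neighborhood of $\partial h^*$ has volume $O(\gamma)$. This is clear for hyperplanes, and follows from (4) for regular targets. Split the neighborhood according to whether $p\le\gamma^{-1/2}$. Markov's inequality gives

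$$m_D(\gamma)\le O(\gamma^{1/2})+\Pr_{x\sim D}[p(x)>\gamma^{-1/2}]=O\big(\log^{-a}(1/\gamma)\big).$$

Thus $m_D(2^{-2^{cq}})=O(2^{-acq})$. Now apply Theorem 4.1, and then Markov's inequality to the error. ▮

### 4.5 Lower Bounds

We now show that the term $m_D$ cannot be removed, that its radius has the right order, and that regularity is needed. Consider three classes.

- **(a)** The regular targets of any analytic model that is defined for all $x\in\mathbb R^d$, is closed under invertible affine substitutions in $x$, and has a curved member. *Curved* means that at some zero with nonzero gradient, the zero set has nonzero second fundamental form. Examples are polynomials of degree at least 2 with $d\geq2$, and any fully connected analytic architecture that can produce such a boundary.
- **(b)** Intersections of two halfspaces, for $d\ge3$.
- **(c)** The planar quartic classifiers that are positive where $(x_2-b-sx_1)^2\le x_1^4$. Each is singular at $(0,b)$.

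Let $\gamma(q)=2^{-2^{17q}}$ in cases (a) and (b), and let $\gamma(q)=2^{-300q}$ in case (c).

**Theorem 4.6** *For each of these classes and each positive function $\psi(q)=o(1/q)$, there is a distribution $D$ with density at least $1/2$ that has the following property. For every learner, even one that knows $D$ and makes membership queries, some target in the class satisfies*

$$\mathbb E\,\mathrm{err}(h_q)\ge\psi(q)\qquad\text{and}\qquad m_D(\gamma(q))\le2^{-q}$$

*for infinitely many $q$.*

**Proof:** The outer construction is a tree of search problems, as in [2, Theorem 4.5]. The new ingredient hides each search problem behind a second unknown, so that synthesized queries cannot exploit the geometry.

Put $K=2^n$. A *hiding family* of radius $\rho$ consists of closed parameter balls $B_{i,k}$, for $i\le n$ and $k\le K$, and regions $X_i=X\cap B(x^i,\rho)$ with $x^i\in X$. The balls have radius $\rho$, and up to exchanging the two labels:

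- **(H1)** Every target in $B_{i,k}$ is positive on $X_i$ and negative on $X_j$ for $j\ne i$.
- **(H2)** Each $x\in X$ has at most two *critical* values of $k$. For every other $k$ there is a label $y(x,k)$ such that, for all but at most one $i$, every target in $B_{i,k}$ gives $x$ this label.

For each class we give a finite-dimensional region of parameters in which every ball contains a hiding family for all large $n$. We will have $\rho\ge2^{-4^n}$ in (a) and (b), and $\rho=2^{-18n}$ in (c). We specify only the centers of the $B_{i,k}$. All the inequalities that determine labels hold with slack much larger than $\rho$.

*Case (a).* Write $x=(u,x_d)$. In suitable affine coordinates the curved zero set is locally a graph $x_d=G(u)$, with $G(0)=0$, $\nabla G(0)=0$ and $\partial_1^2G(0)=2$. Substitute $\tau(u_1-\frac12)$ for $u_1$, $\tau^2u_j$ for the other $u_j$, and $\tau^2(x_d-\frac12)$ for $x_d$. For small $\tau$, the graph becomes that of a function $g_0$ which is $C^2$-close to $\frac12+(u_1-\frac12)^2$.

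By affine invariance, the class contains regular targets with boundary $x_d=\alpha g_0(u)+\ell(u)$, for $\alpha$ near 1 and affine $\ell$ near 0. We use $(\alpha,\ell)$ as the parameter, and call the side below the graph positive.

Let $g$ be the graph at the center of the given ball. Then $\partial_1^2g\ge1$, $|\partial_1g|\le2$, and $|\partial_jg|\le1$ for $j\ge2$. Put

$$\xi_i=\frac i{n+1},\qquad u^i=(\xi_i,0,\dots,0),\qquad \delta=\frac1{16(n+1)^2},\qquad t_k=\delta^{2k},$$

$$\phi_i(u)=g(u^i)+\partial_1g(u^i)(u_1-\xi_i)-\sum_{j\ge2}u_j+\delta-g(u).$$

We have $\phi_i(u^i)=\delta$, $|\phi_i|\le d+5$, and $\phi_i(u)\le\delta-(u_1-\xi_i)^2/2$. So at each $u$, all but at most one $i$ have $\phi_i(u)\le-\delta$. Take the graphs $g+t_k\phi_i$, which belong to our family, and the points $x^i=(u^i,g(u^i))$. Then (H1) holds.

For (H2), put $v=x_d-g(u)$. If $|v|\le\delta t_k/2$, the label is negative for all but at most one $i$. If $|v|\ge(d+6)t_k$, the label does not depend on $i$. For large $n$, at most one $k$ is in neither case. Take $\rho=\delta^2t_K$.

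*Case (b).* Use the targets $\{\ell_1\ge0,\ \ell_2\ge0\}$ with $(\ell_1,\ell_2)$ near $(x_2-\frac12,x_3-\frac12)$, and let $(\ell_1,\ell_2)$ now denote the center of the given ball. Put $\xi_i=i/(n+1)$, $\delta=1/(4(n+1))$, $\omega=K^{-2}$ and $t_k=\omega^{2k}$. Choose $x^i\in X$ with first coordinate $\xi_i$ and $\ell_1(x^i)=\ell_2(x^i)=0$. Target $(i,k)$ has the two forms

$$\ell_1+k\omega\ell_2+t_k(\delta+x_1-\xi_i),\qquad \ell_2+k\omega\ell_1+t_k(\delta-x_1+\xi_i).$$

Again (H1) holds.

For (H2), put $v=\max\{|\ell_1(x)|,|\ell_2(x)|\}$. If $v\le\delta t_k/4$, the label is negative unless $|x_1-\xi_i|<2\delta$, which happens for at most one $i$. Next, apart from at most one value of $k$, both $|\ell_1+k\omega\ell_2|$ and $|\ell_2+k\omega\ell_1|$ are at least $\omega v/2$ at $x$. For such $k$, the label does not depend on $i$ once $v\ge6t_k/\omega$. At most one further $k$ has $\delta t_k/4<v<6t_k/\omega$. Take $\rho=\delta^2t_K$.

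*Case (c).* Use $(b,s)$ near $(\frac12,1)$, and let $(b_0,s_0)$ be the center of the given ball. Put $\omega=K^{-2}$, $\delta=\omega^3$, $\xi_i=\delta(1+i/n)$ and $s_k=s_0+k\omega$. Take the parameters $(b_0-s_k\xi_i,\ s_k)$ and the points $x^i=(\xi_i,b_0)$. Writing $v_k=x_2-b_0-s_kx_1$, the label is positive exactly when $|v_k+s_k\xi_i|\le x_1^2$. The numbers $s_k\xi_i$ are at most $3\delta$, and for fixed $k$ they are at least $\delta/(2n)$ apart. This gives (H1).

If $x_1<10\omega^2$, then $x_1^2\le\delta/(8n)$, and the label is negative for all but at most one $i$. Otherwise the $v_k$ are at least $10\delta$ apart. All but two of them are then at least $5\delta$ from both $x_1^2$ and $-x_1^2$, and for those the label does not depend on $i$. This gives (H2). Take $\rho=\delta^3$.

*The distribution.* Start with one parameter ball and $\mu_1=1/4$. Suppose that $N_m$ balls are present at stage $m$. Choose a large $q_m>q_{m-1}$ such that, with $n=8q_m$, each of these balls contains a hiding family, and

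$$\beta_m:=\frac{\mu_m}{N_mn}\ge4\psi(q_m).$$

This is possible because $\psi(q)=o(1/q)$. Spread mass $\beta_m$ uniformly over each of the $N_mn$ regions $X_i$. Pass the balls $B_{i,k}$ to the next stage, and set $\mu_{m+1}=\min\{\mu_m/2,\ 2^{-q_m-2}\}$. After all stages, spread the remaining mass, which is at least $1/2$, uniformly over $X$.

The uniform part and the first $m$ stages together have density $O(\rho_m^{-d})$, where $\rho_m$ is the radius at stage $m$. Hence every target in the initial ball satisfies

$$m_D(\gamma(q_m))\le O\big(\gamma(q_m)\rho_m^{-d}\big)+2^{-q_m-1}\le2^{-q_m}$$

for large $m$.

*The learner fails.* Choose $(i,k)$ uniformly and independently at every stage, and let the target be the limit of the resulting nested balls. Fix $m$, and condition on the earlier stages, the unlabeled data and the learner's random bits. Its first $q=q_m$ requests now form a deterministic binary tree with fewer than $2^q$ query nodes.

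By (H2), the stage-$m$ index $k$ is critical for some node with probability at most $2^{q+1}/K$. For any other $k$, follow the answers $y(x,k)$ to a leaf. The true answers lead to that same leaf for all but at most $q$ values of $i$. By (H1), targets with different $i$ disagree on mass at least $2\beta_m$, so the output at this leaf can have error below $\beta_m$ for at most one $i$. Therefore

$$\Pr[\mathrm{err}(h_q)<\beta_m]\le2^{q+1-n}+\frac{q+1}n\le\frac12.$$

So with probability at least $1/3$ over the target, the learner has error at least $\beta_m$ with probability at least $1/4$. For such targets, $\mathbb E\,\mathrm{err}(h_{q_m})\ge\psi(q_m)$. By the reverse Fatou lemma, some target has this property for infinitely many $m$. ▮

**Note:** Theorem 3.1 also bounds the value function star number of [9] for every analytic model on a compact domain, uniformly in the scale $\Delta$. That number is the largest $n$ for which there are pairs with $|F(\theta_i,x_i)|>\Delta$ and $\sum_{j\ne i}F(\theta_i,x_j)^2\le\Delta^2$, where $F=f-f(\theta^*,\cdot)$. Each $i$ has at most $M^2$ indices $j\ne i$ with $|F(\theta_i,x_j)|>\Delta/M$. Some $n/(2M^2+1)$ indices therefore contain no such pair, and so $n<k(2M^2+1)$.

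## 5 Conclusions

The authors of [2] argued that active learning helps significantly outside a few contrived problems. For analytic and polyhedral boundaries, our results say how contrived a problem must be. If the support has no holes and the target is regular or polyhedral, logarithmic label complexity can fail only when $m_D(\gamma)$ is not bounded by any inverse power of $\log(1/\gamma)$. On the other hand, sufficiently strong concentration defeats even membership queries. The distribution-free behavior of linear separators is lost once the boundary can curve or fold.

Several questions remain. The proof of Theorem 3.1 gives no bound on $k$ or $M$, and bounds in terms of the size of a network would be valuable. We do not know how much unlabeled data Corollary 4.5 requires, or whether Theorem 4.1 holds at the same rate under label noise. It would also be interesting to classify the singular boundaries that retain doubly exponential resolution.
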